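# When are thresholding fixed points global solutions of S₂–S_p minimization over the positive semidefinite cone?

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Xiu and Peng proved that global solutions of semidefinite least squares with a Schatten $p$-quasi norm penalty ($0<p<1$) are fixed points of a thresholding map for steps $\mu\le\|\mathcal A\|^{-2}$, where $\mathcal A$ is the measurement operator. They asked when the converse holds. We classify all nonzero operators and steps for which fixed points and global solutions coincide for every observation. There are exactly three families, two of which lie outside the earlier range of steps. In every other case the two sets differ on an open set of observations. We also find, for each nonzero $\mathcal A$, the largest step and the largest lower bound on positive eigenvalues that are valid for all observations. Finally, when $\mathcal A^*\mathcal A\succeq\alpha\,\mathrm{id}$ with $\alpha>0$, we determine the best dimension-independent bound, in terms of $p$ and $\mu\alpha$, on the ratio of the value of a fixed point to the optimal value.

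**Keywords** S₂–S_p minimization · Positive semidefinite cone · Thresholding operator · Necessary and sufficient condition · Approximation ratio

## 1 Introduction

This paper concerns the problem

$$\min_{X\succeq0}\ f(X):=\|\mathcal A(X)-B\|^2+\nu\operatorname{tr}X^p, \tag{1.1}$$

where $0<p<1$, $\nu>0$, $B\in\mathbb R^{m_1\times m_2}$, and $\mathcal A$ is a nonzero linear map from the space $\mathbb S^n$ of real symmetric matrices to $\mathbb R^{m_1\times m_2}$. Matrices carry the Frobenius norm, and $\|\mathcal A\|$ is the induced operator norm. Global solutions exist because $f$ is continuous and coercive. For $\mu>0$ put

$$R(X):=\mathcal A^*(B-\mathcal A(X)),\qquad \mathcal H_{\nu\mu}(Y):=\operatorname*{argmin}_{Z\succeq0}\{\|Z-Y\|^2+\nu\mu\operatorname{tr}Z^p\}.$$

We call $X$ a *$\mu$-fixed point* if

$$X\in\mathcal H_{\nu\mu}(X+\mu R(X)). \tag{1.2}$$

Problem (1.1) models low-rank recovery tasks such as semidefinite matrix completion and phase retrieval. Thresholding algorithms aim at solutions of (1.2), so it matters how close (1.2) comes to global optimality.

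Following work of Xu et al. [12] on vectors, Chen, Xiu and Peng [3, Theorem 3.8] showed that, for $\mu\le\|\mathcal A\|^{-2}$, every global solution satisfies (1.2) and its positive eigenvalues are at least

$$L_\mu:=(\nu\mu(1-p))^{1/(2-p)}.$$

They left open under what conditions fixed points are global solutions. Peng, Xiu and Yu [10] obtained the corresponding necessary condition for rectangular matrices, and Zhang and Peng [14] designed an accelerated method around it. Lower bounds at local solutions appear in [2,6]. For vectors, coordinatewise arguments allow the operator norm to be replaced by the largest column norm [7,13]. For rank constraints, Ha, Liu and Barber [4] use a rank-restricted curvature. In the converse direction, Carlsson [1] and Olsson et al. [9] give sufficient optimality conditions through relaxations, and Liu and Barber [5] give sharp conditions for thresholding to compete with sparser or lower-rank points. We know of no earlier classification of the operators for which (1.2) is both necessary and sufficient.

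Our principal result is such a classification (Theorem 3.5). The $\mu$-fixed points and the global solutions coincide for every $B$ if and only if, in a suitable orthonormal basis and block partition, $\mu\|\mathcal A(X)\|^2$ is one of

$$\|X_{11}\|^2,\qquad 4\|X_{12}\|^2,\qquad \|X_{11}-X_{22}\|^2+\|X_{12}+X_{21}\|^2. \tag{1.3}$$

Coincidence for a dense set of $B$ already forces (1.3). As preparation, we show that (1.2) is necessary for all $B$ exactly when $\mu\le1/\beta$, where

$$\beta:=\max_{\|q\|=1}\|\mathcal A(qq^T)\|^2,$$

and that $L_{1/\beta}$ is the best eigenvalue bound valid for all $B$ (Theorem 3.3). We also give a quantitative converse. If $\mathcal A^*\mathcal A\succeq\alpha\,\mathrm{id}$ with $\alpha>0$, every fixed point is optimal up to an explicit factor depending on $p$ and $\mu\alpha$, and no smaller factor works in all dimensions (Theorem 3.6).

Section 2 contains the scalar and algebraic lemmas. The main results are proved in Sect. 3, and Sect. 4 concludes.

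## 2 Some lemmas

For a given step $\mu$, substitute $X=L_\mu X'$, $\mathcal A'=\sqrt\mu\,\mathcal A$ and $B'=\sqrt\mu\,B/L_\mu$. Then $f$ is $L_\mu^2/\mu$ times the objective with data $\mathcal A',B'$ and parameter $1/(1-p)$. The $\mu$-fixed points become $1$-fixed points, and $\beta$ becomes $\mu\beta$. We may therefore work in the *normalized setting*

$$\mu=1,\qquad \nu=\frac1{1-p}=1+2\eta,\qquad \eta:=\frac{p}{2(1-p)},\qquad \tau:=1+\eta. \tag{2.1}$$

All lemmas and Proposition 2.5 are stated in this setting.

Let $g(\zeta):=\zeta^2+\nu\zeta^p$. The weighted arithmetic–geometric mean inequality gives $\zeta^p+(1-p)\zeta^2\ge(2-p)\zeta$, that is,

$$g(\zeta)\ge2\tau\zeta\qquad(\zeta\ge0). \tag{2.2}$$

Also $g(1)=g'(1)=2\tau$, and $g''>0$ on $[1,\infty)$. Hence the function $\bar g$ equal to $2\tau\zeta$ on $[0,1]$ and to $g$ on $[1,\infty)$ is convex, and $\bar g\le g$. Define

$$\Gamma:=\{(0,r):r\le\tau\}\cup\{(x,\eta x^{p-1}):x\ge1\}.$$

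The first lemma restates [3, Proposition 2.4].

**Lemma 2.1** *A number $x\ge0$ minimizes $(\zeta-y)^2+\nu\zeta^p$ over $\zeta\ge0$ if and only if $(x,y-x)\in\Gamma$. The minimizer is unique when $y>\tau$.*

*Proof* We must minimize $g(\zeta)-2y\zeta$. By (2.2), which is an equality at $1$, zero is a minimizer exactly when $y\le\tau$. A positive minimizer satisfies $2y=g'(x)$, and comparison with zero gives $x^p-x^2\le0$, so $x\ge1$. Conversely, for $x\ge1$ we have $g(\zeta)\ge\bar g(\zeta)\ge g(x)+g'(x)(\zeta-x)$. Uniqueness follows because $g'$ is strictly increasing on $[1,\infty)$. □

We next define the constant in the quantitative converse. For $z>1$ let

$$a:=z^{2-p},\qquad b:=1-p+pz,\qquad \theta:=\frac{a-z}{a-b},\qquad K(z):=a-\frac{(a-z)^2}{a-b}. \tag{2.3}$$

Since $b<z<a$, we have $0<\theta<1$ and $z<K(z)<a$. Moreover,

$$K'(z)=(1-\theta)^2(2-p)z^{1-p}+2\theta-p\theta^2>0.$$

Thus $K$ is a bijection of $(1,\infty)$. Set $\rho_p(\kappa):=1$ for $0<\kappa\le1$, and

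$$\rho_p(\kappa):=\frac{z^{2-p}}{1-p+pz}\quad\text{with } z=K^{-1}(\kappa),\qquad\kappa>1. \tag{2.4}$$

**Lemma 2.2** *For $z>1$, $(x,r)\in\Gamma$ and $\zeta\ge0$,*

$$\psi(x,r,\zeta):=\nu a\zeta^p-\nu bx^p-2zr(\zeta-x)+(\zeta-x)^2\ge0.$$

*Moreover, $\psi(1,\eta,0)=\psi(0,\tau,z)=0$.*

*Proof* Applying (2.2) at $\zeta/z$ gives $\zeta^2+\nu a\zeta^p\ge2\tau z\zeta$, which settles the case $x=0$. If $x\ge1$, write $\zeta=x\xi$. Using $x^2\ge x^p$ and $\nu b=1+2\eta z$, we get

$$x^{-p}\psi\ge\nu a\xi^p+\xi^2-2\eta z\xi-2\xi\ge2(z-1)\xi\ge0.$$

The two equalities follow by substitution. □

The rest of this section is algebraic. Write $Y=Y_+-Y_-$ for the spectral decomposition into positive and negative parts, and $u\odot v:=(uv^T+vu^T)/2$. Let $\mathbb S(U)$ be the space of symmetric matrices with range in a subspace $U$. Put

$$\mathcal Q:=\mathcal A^*\mathcal A,\qquad \mathcal V:=\operatorname{range}\mathcal Q=\operatorname{range}\mathcal A^*,\qquad C_x:=\mathcal Q(xx^T),$$

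$$\mathcal T:=\{q:\|q\|=1,\ \|\mathcal A(qq^T)\|=1\}.$$

We often use the symmetry $y^TC_xy=x^TC_yx$. The following property will be derived from the equivalence of fixed points and global solutions.

**(E)** We have $\beta\le1$. Whenever $R\in\mathcal V$ has $\lambda_{\max}(R)>0$ and $q$ is a unit eigenvector for $\lambda_{\max}(R)$, we have $q\in\mathcal T$, and $C_qw=0$ for all $w\in\operatorname{range}R_+$ with $w\perp q$.

Since $\mathcal A\neq0$, property (E) implies $\mathcal T\neq\emptyset$.

**Lemma 2.3** *Assume (E).*

(i) *For every $R\in\mathcal V$, we have $R\preceq\mathcal Q(R_+)$, and all unit vectors of $\operatorname{range}R_+$ belong to $\mathcal T$.*

(ii) *Either $C_q=qq^T$ for all $q\in\mathcal T$ (type I), or every $q\in\mathcal T$ has a partner $q'\in\mathcal T$ with $q'\perp q$ and $C_q=qq^T-q'q'^T=-C_{q'}$ (type II).*

(iii) *For every $x\in\mathbb R^n$, the matrix $C_x$ has at most one positive eigenvalue, counted with multiplicity.*

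*Proof* Let $q\in\mathcal T$. The Cauchy–Schwarz inequality gives $|w^TC_qw|\le1$ for unit $w$, while $q^TC_qq=1$. So $q$ is a top eigenvector of $C_q$. By (E) with $R=C_q$, no eigenvector orthogonal to $q$ has a positive eigenvalue. Hence

$$C_q=qq^T-N_q,\qquad 0\preceq N_q\preceq I,\qquad N_qq=0. \tag{2.5}$$

(i) We use induction on the number of distinct positive eigenvalues of $R$. If there is none, the claim is trivial. Otherwise let $r_1$ be the largest, $\Pi_1$ its spectral projection, and $E_+:=\operatorname{range}R_+$. Let $r_2$ be the next positive eigenvalue, or $0$ if there is none, and put $d:=r_1-r_2$.

By (E) and (2.5), $\mathcal Q(\Pi_1)=\Pi_1-N$, where $N\succeq0$ vanishes on $E_+$. Thus $R_t:=R-t\mathcal Q(\Pi_1)\in\mathcal V$ acts as $R-t\Pi_1$ on $E_+$ and as $R+tN$ on $E_+^\perp$.

We claim that $R_d\preceq0$ on $E_+^\perp$. Suppose not, and let $m(t)$ be the largest eigenvalue of $R_t$ on $E_+^\perp$. Since $m(0)\le0<m(d)$, there is a last $t_0\in[0,d)$ with $m(t_0)=0$. For $t<d$ slightly larger than $t_0$, we have $0<m(t)<r_1-t$. The range of $\Pi_1$ is then the top eigenspace of $R_t$. If $w\in E_+^\perp$ is an eigenvector for $m(t)$, property (E) gives $\mathcal Q(\Pi_1)w=0$. Hence $Rw=m(t)w$, which contradicts $w\in E_+^\perp$.

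Consequently $(R_d)_+=R_+-d\Pi_1$, and $R_d$ has one distinct positive eigenvalue fewer. The induction hypothesis $R_d\preceq\mathcal Q((R_d)_+)$ is exactly $R\preceq\mathcal Q(R_+)$. The assertion about unit vectors follows from (E) if $r_2=0$. If $r_2>0$, it follows by induction, because $\operatorname{range}(R_d)_+=E_+$.

(ii) Suppose $N_q\ne0$, and write $N_q=\sum_jc_jw_jw_j^T$ with $c_j>0$ and orthonormal $w_j$. Applying (i) to $-C_q$ gives $w_j\in\mathcal T$ and

$$\sum_jc_jN_{w_j}\preceq qq^T.$$

So, with $w:=w_1$, we have $N_w=c\,qq^T$, where $c=-q^TC_wq=-w^TC_qw=c_1\in(0,1]$. The same argument with $w$ in place of $q$ gives $N_q=c\,ww^T$. Therefore

$$C_q+C_w=(1-c)(qq^T+ww^T).$$

If $c<1$, then (E) yields $C_qw=0$, which is false. Hence $c=1$, and $q':=w$ is a partner of $q$.

It remains to exclude a mixture of types. Suppose $q,w\in\mathcal T$, $C_q=qq^T$, and $w$ has a partner $w'$. Then

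$$0=q^T(C_w+C_{w'})q=\langle q,w\rangle^2+\langle q,w'\rangle^2,$$

so $(C_q+C_w)_+=qq^T+ww^T$. By (i), the unit circle of $\operatorname{span}(q,w)$ lies in $\mathcal T$. On this circle the continuous function $\operatorname{tr}C_x$ takes exactly the values $0$ and $1$, which is impossible.

(iii) Otherwise $\operatorname{range}(C_x)_+$ contains a unit vector $q\perp x$. By (i), $q\in\mathcal T$. Then (2.5) gives $0<q^TC_xq=x^TC_qx\le0$, a contradiction. □

**Lemma 2.4** *Assume (E) and type II, and let $U:=\operatorname{span}\mathcal T$. Then $\mathcal V\subseteq\mathbb S(U)$, and $\mathcal Q$ is twice the orthogonal projection onto $\mathcal V$. For every $x\in U$, the matrix $xx^T-C_x$ is positive semidefinite of rank at most one.*

*Proof* The space $\mathcal V$ contains no nonzero $M\succeq0$. Indeed, a top unit eigenvector $q$ of $M$ would belong to $\mathcal T$, and $\mathcal A(qq^T+q'q'^T)=0$ would give $q^TMq+q'^TMq'=0$. By Lemma 2.3(i), every $R\in\mathcal V$ therefore satisfies

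$$R=\mathcal Q(R_+)=\sum_ir_i(q_iq_i^T-q_i'q_i'^T), \tag{2.6}$$

where $(r_i,q_i)$ are its positive eigenpairs. Thus $\mathcal V\subseteq\mathbb S(U)$. Since $\mathcal Q(C_q)=C_q-C_{q'}=2C_q$ for $q\in\mathcal T$, the self-adjoint map $\mathcal Q$ is twice the projection onto its range.

By (2.6), $R$ has no more negative than positive eigenvalues. The same holds for $-R$, so every matrix in $\mathcal V$ has even rank. By Lemma 2.3(iii), each $C_x$ is either zero or equal to $rC_q$ with $r>0$ and $q\in\mathcal T$. In particular,

$$\operatorname{rank}C_x\le2\qquad(x\in\mathbb R^n). \tag{2.7}$$

Fix $x\in U$. If $C_x=0$, there is nothing more to prove. Otherwise write

$$C_x=rC_q,\qquad E:=\operatorname{span}(q,q'),\qquad x=a_1q+a_2q'+y,\quad y\perp E.$$

Here $r=q^TC_xq=x^TC_qx=a_1^2-a_2^2>0$. It suffices to show $y=0$, since then

$$xx^T-C_x=(a_2q+a_1q')(a_2q+a_1q')^T.$$

Let $v\in\{x,q,q'\}$, so that $C_v=cC_q$ with $c\neq0$. Take $h\perp E$ and $k\in\mathbb R^n$, and put $G:=[q,q',h]$. By (2.7),

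$$0=\det(G^TC_{v+tk}G)=-2c^2t\,h^T\mathcal Q(v\odot k)h+O(t^2).$$

Thus $k^TC_hv=0$ for all $k$. So $C_h$ annihilates $x,q,q'$, and hence $C_hy=0$ for every $h\perp E$. Replacing $h$ by $y+th$ and taking the coefficient of $t$ gives $\mathcal Q(y\odot h)y=0$. Therefore $\|\mathcal A(y\odot h)\|^2=h^T\mathcal Q(y\odot h)y=0$, which means that

$$Ry\in E\qquad\text{for all }R\in\mathcal V. \tag{2.8}$$

Suppose $y\ne0$. As $y\in U$, some $w\in\mathcal T$ has $\langle w,y\rangle\ne0$. By (2.8), $y^TC_wy=0$, so we may choose the sign of $w'$ with $\langle w',y\rangle=\langle w,y\rangle$. Put $u:=(w-w')/\sqrt2$ and $s:=\sqrt2(w+w')$. Then $C_w=u\odot s$, $s\perp u$, and $u$ is a nonzero multiple of $C_wy\in E$. Complete $u$ to an orthonormal basis $u,v$ of $E$, and write $s=\gamma v+s_0$ with $s_0\perp E$. Note that $\langle s_0,y\rangle=\langle s,y\rangle\neq0$.

The range of $C_q+C_w$ lies in the three-dimensional space $\operatorname{span}(u,v,s_0)$, and its determinant on that space is $-\frac14\|s_0\|^2v^TC_qv$. Its rank is even, so $v^TC_qv=0$. Since $C_q$ has trace zero, it follows that $C_q=\pm2u\odot v$. Hence $u\odot s_0=C_w-\gamma\,u\odot v$ belongs to $\mathcal V$. It is orthogonal to $C_q$, so

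$$0=\langle C_x,u\odot s_0\rangle=\langle xx^T,2u\odot s_0\rangle=2\langle x,u\rangle\langle y,s_0\rangle.$$

This gives $\langle x,u\rangle=0$ and then $r=x^TC_qx=0$, a contradiction. □

These two lemmas determine $\mathcal Q$.

**Proposition 2.5** *Assume (E). Then*

$$\mathcal Q(X)=\Pi X\Pi-JXJ^T\qquad(X\in\mathbb S^n),$$

*where $\Pi$ is an orthogonal projection and*

$$J=0,\qquad\text{or}\qquad J^TJ=\Pi\ \text{ and }\ J^T=\pm J. \tag{2.9}$$

*Proof* Let $\Pi$ project onto $U=\operatorname{span}\mathcal T$.

In type I, Lemma 2.3(i) applied to $\pm R$ gives $R\in\mathbb S(U)$ and $\mathcal Q(R_\pm)=R_\pm$ for $R\in\mathcal V$. So $\mathcal Q$ is the orthogonal projection onto $\mathcal V\subseteq\mathbb S(U)$. Choose a basis $q_j\in\mathcal T$ of $U$. The positive semidefinite matrix $\sum_jq_jq_j^T\in\mathcal V$ has range $U$, so every unit vector of $U$ belongs to $\mathcal T$. Hence $\mathcal V=\mathbb S(U)$, and we take $J=0$.

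In type II, Lemma 2.4 shows that $\mathcal J:=\mathrm{id}-\mathcal Q$ is an isometric involution of $\mathbb S(U)$ which maps each $xx^T$ to some $yy^T$. We finish with the usual argument for Wigner's theorem.

Let $e_i$ be an orthonormal basis of $U$, and put $e:=\sum_ie_i$. Then $\mathcal J(e_ie_i^T)=h_ih_i^T$ for an orthonormal basis $h_i$ of $U$, and $\mathcal J(ee^T)=hh^T$ with $\langle h,h_i\rangle^2=1$. Choose the signs of the $h_i$ so that $h=\sum_ih_i$. For $i\ne j$, preservation of inner products shows that $(e_i+e_j)(e_i+e_j)^T$ is mapped to $(h_i\pm h_j)(h_i\pm h_j)^T$. Pairing with $hh^T$ forces the plus sign.

Thus $\mathcal J(X)=JXJ^T$ on $\mathbb S(U)$, where $J:=\sum_ih_ie_i^T$. As $\mathcal J^2=\mathrm{id}$, the orthogonal map $J^2$ of $U$ commutes with all of $\mathbb S(U)$. So $J^2=\pm\Pi$ and $J^T=\pm J$. Finally, $\mathcal V\subseteq\mathbb S(U)$ gives $\mathcal Q(X)=\mathcal Q(\Pi X\Pi)$ for all $X\in\mathbb S^n$. □

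## 3 Main results

We first describe the fixed points and find the exact range of steps for the necessary condition. We then prove the classification and the quantitative converse.

In the normalized setting, $X\succeq0$ is a fixed point exactly when

$$\Delta(Z,X):=\nu\operatorname{tr}Z^p-\nu\operatorname{tr}X^p-2\langle R(X),Z-X\rangle+\|Z-X\|^2\ge0$$

for all $Z\succeq0$. Expanding the square in (1.1) gives

$$f(Z)-f(X)=\Delta(Z,X)+\|\mathcal A(Z-X)\|^2-\|Z-X\|^2. \tag{3.1}$$

The next lemma is a set-valued form of [3, Theorem 3.4].

**Lemma 3.1** *A matrix $X\succeq0$ is a fixed point if and only if $X$ and $R(X)$ have a common orthonormal eigenbasis whose eigenvalue pairs $(x_i,r_i)$ lie in $\Gamma$.*

*Proof* Let $Y:=X+R(X)$ have eigenpairs $(y_i,q_i)$, and let $Z\succeq0$ have eigenpairs $(\zeta_j,w_j)$. Then

$$\|Z-Y\|^2+\nu\operatorname{tr}Z^p=\sum_{i,j}\langle q_i,w_j\rangle^2\big[(\zeta_j-y_i)^2+\nu\zeta_j^p\big].$$

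This is at least the sum over $i$ of the scalar minima, and that bound is attained by a matrix diagonal in the basis $q_i$. By Lemma 2.1, $Z$ is a minimizer exactly when $(\zeta_j,y_i-\zeta_j)\in\Gamma$ whenever $\langle q_i,w_j\rangle\neq0$. This proves sufficiency.

Conversely, suppose $Z=X$ is a minimizer. If $\zeta_j>0$, the condition determines $y_i$, so $w_j$ is an eigenvector of $Y$. Hence $\ker X$ is invariant under $Y$, and we may choose the remaining $w_j$ as eigenvectors of $Y$ too. This is the required basis. □

In the original variables, Lemma 3.1 shows that a $\mu$-fixed point has no eigenvalue in $(0,L_\mu)$.

The following proof adapts the envelope technique of Soubies, Blanc-Féraud and Aubert [11] and of Carlsson [1], with eigenvectors in the role of coordinates.

**Lemma 3.2** *If $\beta\le1$, every global solution is a fixed point.*

*Proof* Put

$$F(X):=\|\mathcal A(X)-B\|^2-\|X\|^2+\operatorname{tr}\bar g(X)=f(X)-\operatorname{tr}(g-\bar g)(X).$$

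Suppose $X\succeq0$ has an eigenvalue $x\in(0,1)$ with unit eigenvector $q$. For $X_0:=X-xqq^T$ and $X_1:=X_0+qq^T$,

$$(1-x)f(X_0)+xf(X_1)-f(X)=x(1-x)\|\mathcal A(qq^T)\|^2+\nu(x-x^p)\le\bar g(x)-g(x).$$

Replace $X$ by the better of $X_0,X_1$, and repeat for the other eigenvalues in $(0,1)$. This shows that $\min f\le F(X)\le f(X)$ for all $X\succeq0$.

A global solution $X$ therefore minimizes $F$ and satisfies $\operatorname{tr}\bar g(X)=\operatorname{tr}g(X)$. The function $\operatorname{tr}\bar g(Y)$ is convex, since by Jensen's inequality it is the maximum of $\sum_i\bar g(q_i^TYq_i)$ over orthonormal bases. For $Z\succeq0$, $D:=Z-X$ and $t\in(0,1]$, it follows that

$$0\le\frac{F(X+tD)-F(X)}t\le-2\langle R(X)+X,D\rangle+\operatorname{tr}g(Z)-\operatorname{tr}g(X)+O(t).$$

The right side is $\Delta(Z,X)+O(t)$. Let $t\downarrow0$. □

**Theorem 3.3** *Let $\mathcal A\ne0$, $\nu>0$ and $0<p<1$.*

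(i) *If $0<\mu\le1/\beta$, then for every $B$, every global solution of (1.1) is a $\mu$-fixed point.*

(ii) *If $\mu>1/\beta$, there is a nonempty open set of $B$ for which no global solution is a $\mu$-fixed point.*

(iii) *As $B$ varies, the positive eigenvalues of global solutions fill exactly the interval $[L_{1/\beta},\infty)$.*

*Proof* Part (i) is Lemma 3.2 after normalization. It also gives the lower bound in (iii).

For the rest, normalize with the step $1/\beta$, so that $\beta=1$ and $L_{1/\beta}=1$. Choose $q\in\mathcal T$ and $x\ge1$, and set $y:=x+\eta x^{p-1}$ and $B:=y\,\mathcal A(qq^T)$. For $Z\succeq0$ let $s:=\|\mathcal A(Z)\|$. The spectral decomposition of $Z$ gives $s\le\operatorname{tr}Z$, so $\operatorname{tr}Z^p\ge(\operatorname{tr}Z)^p\ge s^p$. By Lemma 2.1,

$$f(Z)\ge(s-y)^2+\nu s^p\ge(x-y)^2+\nu x^p=f(xqq^T).$$

Thus $xqq^T$ is a global solution, which proves (iii).

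If $x>1$, equality forces $s=\operatorname{tr}Z=x$ and $\operatorname{rank}Z=1$. For a step $\mu>1$, choose $1<x<L_\mu$. Every global solution for this $B$ then has largest eigenvalue $x$. Global solutions stay bounded when the observation stays bounded, and limits of global solutions are global solutions. Hence, for all observations near $B$, every global solution has its largest eigenvalue in $(0,L_\mu)$. None of them is a $\mu$-fixed point. □

*Remark 3.1* We have $\|\mathcal A\|^2/n\le\beta\le\|\mathcal A\|^2$, because

$$\|\mathcal A(D)\|\le\sqrt\beta\sum_i|\lambda_i(D)|\le\sqrt{n\beta}\,\|D\|.$$

The lower bound on $\beta$ is attained by $\mathcal A=\operatorname{tr}$. So Theorem 3.3 enlarges the step in [3] by a factor of up to $n$, and the eigenvalue bound by up to $n^{1/(2-p)}$.

Computing $\beta$ is NP-hard in general. If $\mathcal A$ keeps the entries on the edges of a graph with clique number $\omega\ge2$ and sets the others to zero, the Motzkin–Straus theorem [8] gives $\beta=1-1/\omega$. Any upper bound on $\beta$ still yields a valid step.

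We now connect the converse with property (E).

**Lemma 3.4** *Suppose $\beta\le1$ and that, for a dense set of $B$, every fixed point is a global solution. Then (E) holds.*

*Proof* Let $R=\mathcal A^*(e)$ have a positive eigenvalue. By scaling, assume $\lambda_{\max}(R)=\eta$. Choose $\delta>0$ below all positive eigenvalues of $R$. For $e'$ near $e$, let $(r_i,q_i)$ be the eigenpairs of $\mathcal A^*(e')$, and put

$$X(e'):=\sum_{r_i>\delta}(\eta/r_i)^{1/(1-p)}q_iq_i^T,\qquad \Phi(e'):=e'+\mathcal A(X(e')).$$

These maps are analytic near $e$, because no eigenvalue equals $\delta$. For $s$ near $1$ we have $X(se')=s^{-1/(1-p)}X(e')$, so

$$D\Phi(se)=\mathrm{id}+s^{-(2-p)/(1-p)}\,\mathcal A\circ DX(e).$$

This is invertible for all but finitely many such $s$.

Take $s<1$ near $1$ with $D\Phi(se)$ invertible. For $e'$ near $se$ we have $\lambda_{\max}(\mathcal A^*(e'))<\eta$, so by Lemma 3.1, $X(e')$ is a fixed point for $B=\Phi(e')$. By the inverse function theorem and density, there are $e_k\to se$ such that $X(e_k)$ is a global solution for $\Phi(e_k)$. Letting $k\to\infty$ and then $s\uparrow1$, we find that $X:=X(e)$ is a global solution for $B:=\Phi(e)$, with $R(X)=R$.

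Let $q$ be a top unit eigenvector of $R$. Then $Xq=q$, so $Z:=X-qq^T\succeq0$, and

$$0\le f(Z)-f(X)=-\nu+2\eta+\|\mathcal A(qq^T)\|^2=\|\mathcal A(qq^T)\|^2-1\le0.$$

Hence $q\in\mathcal T$ and $Z$ is also a global solution. By Lemmas 3.2 and 3.1, $R(Z)=R+C_q$ acts as $\eta Z^{p-1}$ on $\operatorname{range}Z$. By the definition of $X$, so does $R$. Thus $C_q$ vanishes on $\operatorname{range}Z=(\operatorname{range}R_+)\cap q^\perp$. □

**Theorem 3.5** (Classification) *Let $\mathcal A\ne0$, $\nu,\mu>0$ and $0<p<1$. The following are equivalent.*

(a) *For every $B$, the $\mu$-fixed points are exactly the global solutions of (1.1).*

(b) *The same holds for a dense set of $B$.*

(c) *There are an orthogonal projection $\Pi$ and a matrix $J$ satisfying (2.9) such that*

$$\mu\,\mathcal A^*\mathcal A(X)=\Pi X\Pi-JXJ^T\qquad(X\in\mathbb S^n). \tag{3.2}$$

*Proof* We use the normalized setting. Clearly (a) implies (b). If (b) holds, Theorem 3.3(ii) gives $\beta\le1$. Lemma 3.4 and Proposition 2.5 then give (c).

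Assume (c). For unit $q$,

$$\|\mathcal A(qq^T)\|^2=\|\Pi q\|^4-(q^TJq)^2\le1,$$

so all global solutions are fixed points by Lemma 3.2.

Conversely, let $X$ be a fixed point and $Z\succeq0$. Put $U:=\operatorname{range}\Pi$ and $Z':=(\mathcal Q(Z))_+$. Since $\mathcal Q(Z)\preceq\Pi Z\Pi$, monotonicity of eigenvalues gives $\lambda_i(Z')\le\lambda_i(Z)$ for every $i$.

If $J=0$, then $Z'=\Pi Z\Pi$. If $J\neq0$, every $Y\in\mathcal V$ lies in $\mathbb S(U)$ and satisfies $JYJ^T=-Y$. Consequently,

$$JY_+J^T=Y_-\quad\text{and}\quad\mathcal Q(Y_+)=Y. \tag{3.3}$$

In both cases $\mathcal Q(Z')=\mathcal Q(Z)$. Hence $\mathcal A(Z')=\mathcal A(Z)$ and $f(Z')\le f(Z)$.

By Lemma 3.1, $\operatorname{range}X\subseteq\operatorname{range}R(X)_+\subseteq U$. It follows from (3.3), or trivially if $J=0$, that

$$\langle X,JXJ^T\rangle=\langle Z',JZ'J^T\rangle=0.$$

Therefore

$$\|\mathcal A(Z'-X)\|^2=\|Z'-X\|^2+2\langle X,JZ'J^T\rangle\ge\|Z'-X\|^2.$$

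By (3.1), $f(X)\le f(Z')\le f(Z)$. This proves (a). □

*Remark 3.2* In a suitable orthonormal basis of $U$, the matrix $J$ is

$$0,\qquad\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\text{or}\qquad\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

These give the three forms in (1.3). The operator observes, respectively, a principal block, a rectangular off-diagonal block, or the complex symmetric matrix $X_{11}-X_{22}+\mathrm i(X_{12}+X_{21})$. The list does not depend on $p$ or $\nu$.

In the last two families $\mu=2\|\mathcal A\|^{-2}$. Thus, in the range $\mu\le\|\mathcal A\|^{-2}$ of [3], the converse holds for all $B$ only for the first family, and only at the endpoint.

For example, take $n=2$, $\mathcal A(X)=2X_{12}$, $p=1/2$, $\nu=2$ and $B=1.8$. Here $\|\mathcal A\|^2=2$ and $\beta=1$. Zero is a $\mu$-fixed point exactly when $1.8\le1.5\mu^{-1/3}$, so it satisfies (1.2) for every step allowed in [3]. Yet $f(0)=3.24$, whereas $f(qq^T)=2.64$ for $q=(1,1)^T/\sqrt2$. At $\mu=1$, the fixed points are precisely the global solutions.

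The last theorem measures how far from optimal a fixed point can be.

**Theorem 3.6** (Quantitative converse) *Let $\nu,\mu,\alpha>0$, $0<p<1$ and $\kappa:=1/(\mu\alpha)$, and let $\rho_p$ be as in (2.4).*

(i) *If $X$ is a $\mu$-fixed point, then*

$$f(X)\le\rho_p(\kappa)f(Z)$$

*for every $Z\succeq0$ with $\|\mathcal A(Z-X)\|^2\ge\alpha\|Z-X\|^2$. In particular, $f(X)\le\rho_p(\kappa)\min f$ if $\mathcal A^*\mathcal A\succeq\alpha\,\mathrm{id}$.*

(ii) *If $\kappa>1$, there is a sequence of problems with $n\to\infty$, $\beta=1/\mu$ and $\lambda_{\min}(\mathcal A^*\mathcal A)=\alpha$, together with $\mu$-fixed points $X$, such that $f(X)/\min f\to\rho_p(\kappa)$.*

*Proof* Normalize, so that $\alpha=1/\kappa$.

(i) For $\kappa\le1$, use (3.1). For $\kappa>1$, take $z=K^{-1}(\kappa)$ and $a,b,\theta$ from (2.3). Put $e:=B-\mathcal A(X)$ and $D:=Z-X$. Expanding the squares gives

$$a\|e-\mathcal A(D)\|^2-b\|e\|^2=(a-b)\|e-\theta\mathcal A(D)\|^2-2z\langle R(X),D\rangle+\kappa\|\mathcal A(D)\|^2.$$

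Let $q_i$ be the basis of Lemma 3.1, with pairs $(x_i,r_i)$, and let $(\zeta_j,w_j)$ be the eigenpairs of $Z$. The matrix $(\langle q_i,w_j\rangle^2)$ is doubly stochastic, so

$$\begin{aligned}af(Z)-bf(X)={}&(a-b)\|e-\theta\mathcal A(D)\|^2+\big(\kappa\|\mathcal A(D)\|^2-\|D\|^2\big)\\&+\sum_{i,j}\langle q_i,w_j\rangle^2\,\psi(x_i,r_i,\zeta_j).\end{aligned} \tag{3.4}$$

The three terms are nonnegative by $a>b$, the hypothesis and Lemma 2.2. Since $\rho_p(\kappa)=a/b$, part (i) follows.

(ii) As $\theta z/\kappa<1<\tau$, the number

$$c:=\frac{z(\tau-\theta z/\kappa)}{\eta+\theta/\kappa}$$

is positive. For a large integer $l$, let $k:=\lceil cl\rceil$ and $n:=k+l$, and let $P$ be an orthogonal projection of rank $k$. Put

$$X:=P,\qquad Z:=z(I-P),\qquad R:=\eta P+\tau(I-P),$$

and set $D:=Z-X$ and $S:=R-(\theta/\kappa)D$. The choice of $k$ gives $\langle S,D\rangle=O(1)$, while $\|S\|^2=O(n)$.

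Let $W\in\operatorname{span}(P,I-P)$ have norm one and be orthogonal to $D$. Then $(q^TWq)^2\le1/\min(k,l)$ for all unit $q$. For $s\in[1/\kappa,1]$, define a self-adjoint map $\mathcal Q$ on $\mathbb S^n$ with eigenvalue $1/\kappa$ on $D$, eigenvalue $\sqrt n$ on $W$, and eigenvalue $s$ on their orthogonal complement. Let $\mathcal A:=\mathcal Q^{1/2}$. Thus $\lambda_{\min}(\mathcal A^*\mathcal A)=1/\kappa$.

For $s=1/\kappa$ and large $l$,

$$\beta\le\frac1\kappa+\frac{\sqrt n}{\min(k,l)}<1.$$

For $s=1$ we have $\beta\ge1$, because the indefinite matrix $D$ admits a unit $q$ with $q^TDq=0$. By continuity, we may choose $s$ with $\beta=1$.

Set $e:=\mathcal Q^{-1/2}(R)$ and $B:=\mathcal A(X)+e$. Then $R(X)=R$, so $X$ is a fixed point by Lemma 3.1. The second term of (3.4) vanishes by construction, and the third by Lemma 2.2. Since $S\in\operatorname{span}(D,W)$,

$$\|e-\theta\mathcal A(D)\|^2=\langle S,\mathcal Q^{-1}(S)\rangle=\kappa\frac{\langle S,D\rangle^2}{\|D\|^2}+\frac{\langle S,W\rangle^2}{\sqrt n}=O(\sqrt n).$$

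As $f(Z)\ge\nu l$ and $l$ is proportional to $n$ up to a bounded error, $f(X)/f(Z)\to a/b$. Together with (i), this proves (ii). □

*Remark 3.3* From (2.3), $K(z)=z+(1-p)\theta(z-1)$, where $\theta\to1/2$ as $z\downarrow1$ and $\theta\to1$ as $z\to\infty$. Hence

$$\rho_p(\kappa)-1\sim\frac{4(1-p)}{3-p}(\kappa-1)\quad(\kappa\downarrow1),\qquad \rho_p(\kappa)\sim\frac{\kappa^{1-p}}{p(2-p)^{1-p}}\quad(\kappa\to\infty).$$

At the largest necessary step we have $\kappa=\beta/\alpha$. Part (i) also applies to underdetermined problems in a restricted form. If $\|\mathcal A(D)\|^2\ge\alpha\|D\|^2$ whenever $\operatorname{rank}D\le r+s$, it compares each fixed point of rank at most $r$ with all feasible matrices of rank at most $s$.

## 4 Concluding remarks

We have determined when the fixed point condition of [3] is necessary for all observations, and when it is both necessary and sufficient for all observations. Necessity holds exactly for $\mu\le1/\beta$. Equivalence holds exactly for the three families (1.3), and otherwise fails on an open set of observations. Under a lower bound on $\mathcal A^*\mathcal A$, the worst possible loss at a fixed point, over all dimensions, is $\rho_p(\kappa)$.

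For an operator outside the three families, Theorem 3.5 does not identify the individual observations for which all fixed points are optimal. Also, the examples in Theorem 3.6(ii) have growing dimension, and we have not determined the best factor for a fixed $n$.

## References

1. Carlsson, M.: On convex envelopes and regularization of non-convex functionals without moving global minima. J. Optim. Theory Appl. **183**, 66–84 (2019)
2. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of ℓ₂-ℓ_p minimization. SIAM J. Sci. Comput. **32**, 2832–2852 (2010)
3. Chen, Y., Xiu, N., Peng, D.: Global solutions of non-Lipschitz S₂–S_p minimization over the positive semidefinite cone. Optim. Lett. **8**, 2053–2064 (2014)
4. Ha, W., Liu, H., Barber, R.F.: An equivalence between stationary points for rank constraints versus low-rank factorizations. arXiv:1812.00404 (2018)
5. Liu, H., Barber, R.F.: Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841 (2018)
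6. Lu, Z., Zhang, Y.: Schatten-p quasi-norm regularized matrix optimization via iterative reweighted singular value minimization. arXiv:1401.0869 (2014)
7. Marjanovic, G., Solo, V.: l_q sparsity penalized linear regression with cyclic descent. IEEE Trans. Signal Process. **62**, 1464–1475 (2014)
8. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965)
9. Olsson, C., Carlsson, M., Andersson, F., Larsson, V.: Non-convex rank/sparsity regularization and local minima. arXiv:1703.07171 (2017)
10. Peng, D., Xiu, N., Yu, J.: Global optimality condition and fixed point continuation algorithm for non-Lipschitz ℓ_p regularized matrix minimization. Sci. China Math. **61**, 1139–1152 (2018)
11. Soubies, E., Blanc-Féraud, L., Aubert, G.: A continuous exact ℓ₀ penalty (CEL0) for least squares regularized problem. SIAM J. Imaging Sci. **8**, 1607–1639 (2015)
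12. Xu, Z., Chang, X., Xu, F., Zhang, H.: L_{1/2} regularization: a thresholding representation theory and a fast solver. IEEE Trans. Neural Netw. Learn. Syst. **23**, 1013–1027 (2012)
13. Zeng, J., Peng, Z., Lin, S.: GAITA: a Gauss–Seidel iterative thresholding algorithm for ℓ_q regularized least squares regression. J. Comput. Appl. Math. **319**, 220–235 (2017)
14. Zhang, X., Peng, D.: Fixed point continuation algorithm with extrapolation for Schatten p-quasi-norm regularized matrix optimization problems. Preprint, Optimization Online (2023)
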